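# Nowhere Bouligand Differentiable Optimal Controls for the Cattaneo Heat System in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

A linear-quadratic tracking problem for heat conduction is studied. It has a distributed source as the control, two-sided control bounds and a positive control cost, and the parameter is the target $h\in L^\infty$. Under Fourier's law, the solution is known to be Bouligand differentiable and the optimal value has a uniform second order expansion. It is shown that, in space dimension $N\ge2$, both properties fail at every value of the parameter when Fourier's law is replaced by Cattaneo's law with any relaxation time $\tau>0$. The normalized remainders have upper limits of exact order $\tau$ for the control (in $L^2$), and $\tau^2$ for the state (in $L^1$ and $L^2$) and for the optimal value. The lower bounds come from a Besicovitch construction. For $N=1$ both properties hold for all $\tau$.

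*Keywords:* Parametric optimal control, Cattaneo's law, control constraints, Bouligand differentiability, Besicovitch sets

*2020 Mathematics Subject Classification:* 49K40, 49K20, 35L05, 42B37

## 1. Introduction

A Lipschitz function of finitely many parameters which has directional derivatives is approximated by them uniformly in the direction. With infinitely many parameters, uniformity is an additional property.

**Definition 1.1.** A map $\phi$ between normed spaces is *Bouligand differentiable* (B-differentiable) at $h$ if there is a positively homogeneous map $D$ such that $\|\phi(h+g)-\phi(h)-D(g)\|=o(\|g\|)$ as $g\to0$. $\Diamond$

For coercive linear-quadratic problems with pointwise control bounds, *directional* differentiability of the solutions does not depend on the type of the state equation. It follows from the results of Mignot [14] and Haraux [8] on projections; see also [3, 15], and [11] for wave equations.

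B-differentiability in $L^s$, $s<\infty$, was established by Malanowski for ordinary differential equations [12] and for semilinear parabolic equations [13]. In [13] he deduced a *uniform* second order expansion of the optimal value, and pointed out that the method applies to a wide range of other dynamics. His proof starts from Lipschitz stability in $L^\infty$. The later treatment by Griesse, Grund and Wachsmuth [7] likewise uses a smoothing property of the state equation, and the role of smoothing in Newton methods for wave equations is examined in [10].

These results leave open how far the *conclusions* of [13] extend. Stability in $L^\infty$ is not expected for waves. Still, one may measure the perturbation in $L^\infty$ and the remainder only in $L^2$ or $L^1$, or ask only for the expansion of the optimal value.

We show that even these weak conclusions are destroyed by an arbitrarily small hyperbolic relaxation of the heat equation. We keep the standard tracking functional and the control bounds, and replace Fourier's law $q=-\nabla y$ by Cattaneo's law $\tau q_t+q=-\nabla y$ [2]. The control-to-state operator then changes by at most $\tau$ in the operator norm of $L^2$. Coercivity, Lipschitz stability in $L^2$ and directional differentiability are all preserved.

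The principal Theorem 6.3 shows that for $N\ge2$ and $\tau>0$, at *every* bounded target,

- the control is not B-differentiable from $L^\infty$ to $L^2$,
- the state is not B-differentiable from $L^\infty$ to $L^1$,
- the optimal value has no uniform second order expansion.

The theorem gives upper and lower bounds of the same order in $\tau$ for all three remainders. Nothing is assumed about the active sets, which may be empty. For $N=1$ the conclusions of [13] survive (Theorem 4.1), so hyperbolicity alone is not the cause.

The cause is that a bounded source can generate waves whose energy is concentrated on a small subset of *space-time*. Arranging wave packets along a Besicovitch set is an idea of Fefferman [6], which Wolff transferred to the wave equation; see [16]. Our family of lines is a variant of Keich's [9], adjusted so that the lines separate both before and after they overlap, and we use the overlap estimate of Córdoba [4]. To our knowledge, these ideas have not been used in sensitivity analysis before.

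## 2. Preliminaries

Let $Q=\Omega\times(0,T)$. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$, $(\cdot,\cdot)$ for the inner product of $L^2(Q)$, and $|D|$ for the measure of a set $D$. Throughout the paper we assume:

**(A1)** $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $T>0$ and $\nu>0$.

**(A2)** $m_1,m_2\in L^\infty(Q)$ and $m_1<m_2$ a.e.

For $\tau\ge0$ and $h\in L^\infty(Q)$ consider the problem

$(\mathrm P^\tau_h)$ *Find $(y_h,u_h)$ that minimizes*
$$\mathcal J_h(y,u)=\tfrac12\|y-h\|_2^2+\tfrac\nu2\|u\|_2^2$$
*subject to $m_1\le u\le m_2$ and*
$$y_t+\operatorname{div}q=u,\qquad \tau q_t+q+\nabla y=0\quad\text{in }Q,\tag{2.1}$$
*with zero normal flux on $\partial\Omega$, $y(0)=0$ and $\tau q(0)=0$.*

For $\tau=0$ and a smooth domain, this is a problem of the type treated in [13].

The solution of (2.1) is $y=\Psi+\tau\Psi_t$, $q=-\nabla\Psi$, where $\Psi$ is the weak solution of
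$$\tau\Psi_{tt}+\Psi_t-\Delta\Psi=u\tag{2.2}$$
with homogeneous Neumann and initial conditions. We write $y=S_\tau u$, or simply $y=Su$.

Note that the control is the source in the energy balance. In the model whose limit $\tau\to0$ is studied in [1], the state is the solution of (2.2) itself. The control-to-state operator is then compact, and our lower bounds do not apply to it.

**Lemma 2.1.** *Let $\tau\ge0$.*

(i) *If $u\in L^2(Q)$ vanishes for $t$ outside an interval $I$, then $\|Su\|_2^2\le T|I|\,\|u\|_2^2$. In particular, $\|S\|\le T$ on $L^2(Q)$.*

(ii) *$S_0$ is compact on $L^2(Q)$, and $\|S_\tau-S_0\|\le\tau$.*

(iii) *For $\Lambda\in C_c^\infty(Q)$ we have $S^*(\tau\Lambda_{tt}-\Lambda_t-\Delta\Lambda)=\Lambda-\tau\Lambda_t$.* $\Diamond$

**Proof.** Expand in the Neumann eigenfunctions of $-\Delta$. The coefficients belonging to an eigenvalue $\lambda\ge0$ satisfy $y=\Psi+\tau\Psi'$ and $y'=u-\lambda\Psi$. Hence
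$$\tfrac12(y^2+\tau\lambda\Psi^2)'=uy-\lambda\Psi^2,$$
which gives $|y(t)|\le\int_0^t|u|$ and $y(t)^2\le|I|\int_0^Tu^2$. Integration and summation prove (i).

Compactness of $S_0$ follows from the Aubin–Lions lemma. For $\lambda=0$ the map $u\mapsto y$ does not depend on $\tau$. For $\lambda>0$ it is a convolution with an exponentially decaying kernel, whose Fourier transform is
$$k_\tau(\omega)=\frac{1+i\tau\omega}{\lambda-\tau\omega^2+i\omega}.$$
We have
$$|k_\tau(\omega)-k_0(\omega)|=\frac{\tau|\omega|\lambda}{|\lambda-\tau\omega^2+i\omega|\,|\lambda+i\omega|}\le\tau,$$
so (ii) follows from Plancherel's theorem.

Since $S$ acts on each coefficient by convolution, $S^*$ is $S$ conjugated with the reflection $t\mapsto T-t$. Taking $\Psi(x,t)=\Lambda(x,T-t)$ in (2.2), we get (iii). $\square$

Let $P$ be the pointwise projection onto $[m_1,m_2]$. Problem $(\mathrm P_h^\tau)$ has a unique solution, characterized by
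$$u_h=P(\varphi_h),\qquad \varphi_h=\nu^{-1}S^*(h-Su_h).\tag{2.3}$$
Adding the variational inequalities for $h$ and $h+g$ gives
$$\nu\|u_{h+g}-u_h\|_2^2+\|y_{h+g}-y_h\|_2^2\le(g,y_{h+g}-y_h),\tag{2.4}$$
so the solution is Lipschitz continuous in $L^2$.

Let $\mathcal J^0(h)=\mathcal J_h(y_h,u_h)$ be the optimal value. The number $\mathcal J^0(h+g)-\mathcal J^0(h)-\frac12\|g\|_2^2$ lies between $(h-y_{h+g},g)$ and $(h-y_h,g)$. Thus $\mathcal J^0$ has the gradient $h-y_h$.

Fix $h$. For $z\in\mathbb R$ and $\varepsilon>0$ define, suppressing the argument $(x,t)$,
$$P_\varepsilon(z)=\frac{P(\varphi_h+\varepsilon z)-P(\varphi_h)}{\varepsilon},\qquad
P_0(z)=\begin{cases}z&\text{if }m_1<\varphi_h<m_2,\\ \max\{z,0\}&\text{if }\varphi_h=m_1,\\ \min\{z,0\}&\text{if }\varphi_h=m_2,\\ 0&\text{otherwise.}\end{cases}$$
All these functions are nondecreasing, 1-Lipschitz and zero at $z=0$. Let $\varrho(x,t)>0$ be the smallest nonzero number among $|\varphi_h-m_1|$ and $|\varphi_h-m_2|$. Then
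$$|P_\varepsilon(z)-P_0(z)|\le|z|,\qquad P_\varepsilon(z)=P_0(z)\ \text{ if }\ \varepsilon|z|\le\varrho.\tag{2.5}$$

On $L^2(Q)$, the map $P_0$ is the projection onto the critical cone $\mathcal C_h=\{w\mid P_0(w)=w\}$. The accessory problem of [13] takes the form

$(\mathrm L_g)$ *Find $w_g\in\mathcal C_h$ that minimizes $\mathcal K_g(w)=\frac12\|Sw-g\|_2^2+\frac\nu2\|w\|_2^2$.*

Its solution is positively homogeneous in $g$ and satisfies
$$w_g=P_0\big(\nu^{-1}S^*(g-Sw_g)\big),\qquad\|g-Sw_g\|_2\le\|g\|_2.\tag{2.6}$$
Since $\mathcal C_h$ is a cone, we also have $\mathcal K_g(w_g)=\frac12(g-Sw_g,g)$.

The remainders corresponding to Theorem 5.1 and Corollary 5.3 of [13] are
$$\begin{aligned}R(g)&=u_{h+g}-u_h-w_g,\\ E(g)&=\mathcal J^0(h+g)-\mathcal J^0(h)-(h-y_h,g)-\mathcal K_g(w_g).\end{aligned}$$
The remainder of the state is $SR(g)$. Integrating the gradient of $\mathcal J^0$ along a segment, we obtain
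$$E(\varepsilon g)=-\int_0^\varepsilon\big(SR(\sigma g),g\big)\,d\sigma.\tag{2.7}$$
With the upper limits taken as $\|g\|_\infty\to0$, put
$$d_u=\limsup\frac{\|R(g)\|_2}{\|g\|_\infty},\qquad d_{y,s}=\limsup\frac{\|SR(g)\|_s}{\|g\|_\infty},\qquad d_{\mathcal J}=\limsup\frac{|E(g)|}{\|g\|_\infty^2}.$$
Our question is:

*For which $N$, $\tau$ and $h$ do these numbers vanish, and how large are they otherwise?*

## 3. Directional differentiability and upper bounds for the remainders

The answer is obtained in four steps.

1) We bound the remainders from above by comparing $S_\tau$ with $S_0$.
2) For $N=1$ we prove stability in $L^\infty$, which makes the upper limits vanish.
3) For $N\ge2$ we construct bounded sources whose adjoint states have compact support and concentrate at a prescribed height.
4) We place copies of these sources at random in a short time slab. This gives a lower bound for $E$, and then (2.7) gives lower bounds for $R$ and $SR$.

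**Proposition 3.1.** *Let $N\ge1$, $\tau\ge0$ and $h\in L^\infty(Q)$.*

(i) *For every $g\in L^\infty(Q)$ we have $\|R(\varepsilon g)\|_2=o(\varepsilon)$ and $E(\varepsilon g)=o(\varepsilon^2)$ as $\varepsilon\downarrow0$.*

(ii) *We have*
$$d_u\le\frac{|Q|^{1/2}}\nu\Big(1+\frac{\tau}{2\sqrt\nu}\Big)\tau,\qquad d_{y,2}\le\frac{|Q|^{1/2}}\nu\tau^2,\qquad d_{\mathcal J}\le\frac{|Q|}{2\nu}\tau^2.$$

(iii) *If, for some $s\in(2,\infty]$, we have $\|u_{h+g}-u_h\|_s=O(\|g\|_\infty)$ as $\|g\|_\infty\to0$, then $d_u=0$.* $\Diamond$

Part (i) is the classical result of [8, 14]. It is included because it comes from the same estimate.

**Proof.** Let $\|g_k\|_\infty=1$ and $\varepsilon_k\downarrow0$. Put
$$r_k=\varepsilon_k^{-1}R(\varepsilon_kg_k),\qquad\zeta_k=\nu^{-1}S^*(g_k-Sw_{g_k}),\qquad e_k=P_{\varepsilon_k}(\zeta_k)-P_0(\zeta_k).$$
By (2.6), $\zeta_k$ is bounded in $L^2(Q)$. Hence the sets $D_k=\{\varepsilon_k|\zeta_k|>\varrho\}$ satisfy $|D_k|\to0$. By (2.5),
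$$|e_k|\le|\zeta_k|\,\mathbf 1_{D_k}.\tag{3.1}$$
From (2.3) and (2.6) we get
$$r_k-e_k=P_{\varepsilon_k}(\zeta_k-\nu^{-1}S^*Sr_k)-P_{\varepsilon_k}(\zeta_k).$$
Since $P_{\varepsilon_k}$ is nondecreasing and 1-Lipschitz,
$$\nu(r_k-e_k)^2+(r_k-e_k)\,S^*Sr_k\le0\quad\text{a.e. in }Q.\tag{3.2}$$
Integration yields $\nu\|r_k-e_k\|_2^2+\|Sr_k\|_2^2\le(Sr_k,Se_k)$. Therefore
$$\|Sr_k\|_2\le\|Se_k\|_2,\qquad\|r_k-e_k\|_2\le\frac{\|Se_k\|_2}{2\sqrt\nu}.\tag{3.3}$$

If $g_k$ does not depend on $k$, then $e_k\to0$ in $L^2(Q)$ by (3.1). Now (3.3) and (2.7) give (i).

In general, Lemma 2.1(ii) and (2.6) show that $\zeta_k$ lies within distance $\tau|Q|^{1/2}/\nu$ of a fixed compact subset of $L^2(Q)$. By (3.1),
$$\limsup\|e_k\|_2\le\tau|Q|^{1/2}/\nu.$$
Moreover, $e_k\rightharpoonup0$ because $|D_k|\to0$. Thus $S_0e_k\to0$, and
$$\limsup\|Se_k\|_2\le\tau^2|Q|^{1/2}/\nu.$$
Together with (3.3) and (2.7), this proves (ii).

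Under the assumption of (iii), $w_{g_k}$ is bounded in $L^s(Q)$ by (i) and lower semicontinuity of the norm. Hence so is $r_k$, and Hölder's inequality gives $\|r_k\|_{L^2(D_k)}\to0$. Using (3.2) outside $D_k$, where $e_k=0$, we find
$$\nu\|r_k\|_2^2+\|Sr_k\|_2^2\le\int_{D_k}r_k\,(\nu r_k+S^*Sr_k)\,dxdt\to0.\qquad\square$$

## 4. Differentiability of the solutions in one space dimension

**Theorem 4.1.** *Let $N=1$ and $\tau>0$. Then $h\mapsto(y_h,u_h)$ is Lipschitz continuous in $L^\infty(Q)$. At every $h$ it is B-differentiable from $L^\infty(Q)$ to $L^s(Q)^2$ for all $s<\infty$, and $d_{\mathcal J}=0$.* $\Diamond$

**Proof.** Let $\Omega=(0,a)$. Extend all functions evenly in $x$ to the circle $\mathbb R/2a\mathbb Z$, and put $c=\tau^{-1/2}$. Riemann's formula for the telegraph equation (2.2) (see [5]) reads
$$\Psi(x,t)=\frac c2\int_0^t\!\!\int_{|\xi|<c(t-t')}e^{-\frac{t-t'}{2\tau}}I_0\Big(\frac{\sqrt{(t-t')^2-\tau\xi^2}}{2\tau}\Big)u(x-\xi,t')\,d\xi\,dt',$$
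where $I_0$ is the modified Bessel function. The function $I_0(\sqrt z)$ is entire and $I_0(0)=1$. Hence $S=A_++A_-+A_0$, where $A_0$ has a bounded integral kernel and
$$A_\pm f(x,t)=\frac12\int_0^te^{-\frac{t-t'}{2\tau}}f\big(x\mp c(t-t'),t'\big)\,dt'.$$
These operators and their adjoints are bounded on every $L^s$. Both $A_\pm$ and $A_\pm^*$ act separately on each characteristic $x\mp ct=\mathrm{const}$.

Let $X\in\{A_+,A_+^*\}$, $Y\in\{A_-,A_-^*\}$, and let $\chi$ be measurable with $|\chi|\le1$. Then
$$\|X\chi Yf\|_\infty+\|Y\chi Xf\|_\infty\le C\|f\|_1.\tag{4.1}$$
Indeed, $|Yf(x,t)|\le F(x+ct)$ with $F(\xi)=\int_0^T|f(\xi-ct',t')|\,dt'$. Consequently
$$|X\chi Yf(x,t)|\le\int_0^TF(x-ct+2ct')\,dt'\le C\|f\|_1.$$
The other term is symmetric.

Put $v=u_{h+g}-u_h$ and $\zeta=\varphi_{h+g}-\varphi_h=\nu^{-1}S^*(g-Sv)$. By (2.3), $v=\chi\zeta$ with $0\le\chi\le1$. By (2.4), $\|v\|_2\le C\|g\|_\infty$. Write $\zeta=\zeta_++\zeta_-+\zeta_0$, where
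$$\nu\zeta_\pm=A_\pm^*(g-A_\pm v),\qquad\nu\zeta_0=A_0^*(g-Sv)-\sum_\pm A_\pm^*(A_\mp v+A_0v).$$
By (4.1), both $\zeta_0$ and $A_+\chi\zeta_-$ are bounded by $C\|g\|_\infty$. Therefore
$$\nu\zeta_++A_+^*A_+(\chi\zeta_+)=f,\qquad\text{with }\|f\|_\infty\le C\|g\|_\infty.\tag{4.2}$$

Multiply (4.2) by $\chi\zeta_+$ and integrate along one characteristic $x-ct=\mathrm{const}$. Since $\chi^2\le\chi$, on almost every such line we get
$$\nu\|\chi\zeta_+\|_{L^2(0,T)}\le\|f\|_{L^2(0,T)}.$$
On that line $A_+^*A_+$ maps $L^2(0,T)$ to $L^\infty(0,T)$, so (4.2) gives $\|\zeta_+\|_\infty\le C\|g\|_\infty$. The same holds for $\zeta_-$. Thus $\|v\|_\infty+\|Sv\|_\infty\le C\|g\|_\infty$.

By Proposition 3.1(iii), $d_u=0$. Interpolation between $L^2$ and $L^\infty$ gives $\|R(g)\|_s=o(\|g\|_\infty)$ for $s<\infty$. The remaining assertions follow from the boundedness of $S$ on $L^s$ and from (2.7). $\square$

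## 5. Concentration of the solutions to the adjoint equation

For $N\ge2$ there is a continuum of characteristic directions. We first construct strips in the plane which overlap heavily for $0<t<1$, but are disjoint for $t\le-1$ and for $t\ge2$.

**Lemma 5.1.** *For each integer $n\ge1$ there are $\delta\in(0,2^{-n}]$ and $2^n$ affine functions $l_j$, with distinct slopes in $[0,1)$, such that:*

(i) *$|l_j(t)|\le3$ for $t\in[-2,3]$;*

(ii) *$|l_i(t)-l_j(t)|\ge\delta$ for $i\ne j$ and $t\notin(-1,2)$;*

(iii) *the function $\mu(x,t)=\#\{j: |x-l_j(t)|\le\delta/4\}$ on $\mathbb R\times(0,1)$ satisfies*
$$|\{\mu\ge n/36\}|\ge\frac1{288\,n}.\qquad\Diamond$$

**Proof.** Let $\beta=n/(2n+2)$ and $\delta=\beta^n$, so that $e^{-1}\le2^n\delta\le1$. For $j\in\{0,1\}^n$ put
$$l_j(t)=\sum_{k=1}^nj_k\beta^k\Big(t-\frac kn\Big).$$
Since $\sum\beta^k<1$, the slopes lie in $[0,1)$ and (i) holds.

If real numbers $a_1,\dots,a_n$ satisfy $|a_{k+1}|\le|a_k|/2$, then $|a_k|-\sum_{i>k}|a_i|\ge|a_n|$ for every $k$. Hence the $2^n$ sums $\sum j_ka_k$ are $|a_n|$-separated. The choice $a_k=\beta^k$ shows that the slopes are $\delta$-separated.

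For $t\notin(-1,2)$ take $a_k=\beta^k(t-k/n)$. Since $|t-k/n|\ge1$, we have $|a_n|\ge\delta$ and $|a_{k+1}|\le\beta(1+1/n)|a_k|=|a_k|/2$. This proves (ii).

For (iii) we show that
$$\int\mu\ge\frac16,\qquad\int\mu^2\le2n,\qquad|\{\mu>0\}|\le\frac3n.\tag{5.1}$$
The first integral equals $2^n\delta/2\ge1/(2e)$.

Two strips whose slopes differ by $p>0$ meet in an area of at most $(\delta/2)^2/p$. By the separation of the slopes,
$$\int\mu^2\le2^n\Big(\frac\delta2+2\sum_{i=1}^{2^n}\frac{\delta}{4i}\Big)\le1+\frac{n\log2}2\le2n.$$

Finally, let $(k-1)/n<t\le k/n$. The terms of $l_j(t)$ with index at least $k$ are nonpositive, and their sum has modulus at most
$$2^{-k}\sum_{i\ge0}2^{-i}\,\frac{i+1}n=\frac{4\cdot2^{-k}}n.$$
The sum of the other terms takes at most $2^{k-1}$ values. So the section of $\{\mu>0\}$ at time $t$ has length at most
$$2^{k-1}\Big(\frac{4\cdot2^{-k}}n+\frac\delta2\Big)\le\frac2n+2^{k-n-2}.$$
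Integration in $t$ completes the proof of (5.1).

By (5.1), the integral of $\mu$ over $\{\mu<n/36\}$ is at most $1/12$. The Cauchy–Schwarz inequality then gives $1/12\le|\{\mu\ge n/36\}|^{1/2}(2n)^{1/2}$, which is (iii). $\square$

We now send a wave along each strip. It is switched on and off at times when the strips are disjoint, so its source stays bounded. Let $\mathcal Q=(-7,7)^{N+1}$.

**Proposition 5.2.** *Let $N\ge2$. There are constants $c_0,c_1,C_1>0$, depending only on $N$, with the following property. For each $\theta\in[0,1]$ and each integer $n\ge1$ there is $\Lambda_n\in C_c^\infty(\mathcal Q)$ such that the functions*
$$G_n=(\partial_t^2-\theta\partial_t-\Delta)\Lambda_n,\qquad Z_n=(\theta-\partial_t)\Lambda_n$$
*satisfy*
$$|G_n|\le1,\qquad\frac1{|\mathcal Q|}\int_{\mathcal Q}Z_n^2\le C_1,\qquad\frac{|\{|Z_n|\ge c_0\sqrt n\}|}{|\mathcal Q|}\ge\frac{c_1}n.\qquad\Diamond\tag{5.2}$$

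**Proof.** Fix smooth, compactly supported functions with values in $[0,1]$:

- $\alpha$ on $(-\frac12,\frac12)$, equal to 1 on $[-\frac14,\frac14]$;
- $\chi$ on $(-3,3)^{N-1}$, equal to 1 on $[-1,1]^{N-1}$;
- $\eta$ on $(-2,3)$, equal to 1 on $[-1,2]$.

Take $\delta$ and $l_j$ from Lemma 5.1, and let $p_j$ be the slope of $l_j$. Define the unit vectors $\omega_j=(p_j,\sqrt{1-p_j^2},0,\dots,0)$ and the amplitudes
$$a_j(x,t)=\alpha\Big(\frac{x_1-l_j(t)}\delta\Big)\chi\Big(x_2-t\sqrt{1-p_j^2},x_3,\dots,x_N\Big),\qquad b_j=\eta(t)e^{\theta t/2}a_j.$$
Then $b_j\in C_c^\infty(\mathcal Q)$ and $(\partial_t+\omega_j\cdot\nabla)a_j=0$. For a large number $k$ and phases $\vartheta_j$ put
$$\Lambda=\frac1k\sum_jb_j\sin\psi_j,\qquad\psi_j=k(\omega_j\cdot x-t)+\vartheta_j.$$

Let $G=(\partial_t^2-\theta\partial_t-\Delta)\Lambda$ and $Z=(\theta-\partial_t)\Lambda$. The terms of order $k$ in $G$ cancel because $|\omega_j|=1$. We obtain
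$$\begin{aligned}G&=-\sum_j\big(2\partial_tb_j+2\omega_j\cdot\nabla b_j-\theta b_j\big)\cos\psi_j+O(k^{-1})\\&=-2\eta'(t)e^{\theta t/2}\sum_ja_j\cos\psi_j+O(k^{-1}),\\ Z&=X+O(k^{-1}),\qquad\text{where }X=\sum_jb_j\cos\psi_j.\end{aligned}\tag{5.3}$$
For fixed $n$, the errors are uniform in $(x,t)$ and in the phases.

The vectors $\omega_j$ are distinct. By the Riemann–Lebesgue lemma, uniformly in the phases,
$$\lim_{k\to\infty}\int X^2=\frac12\sum_j\int b_j^2\le C\,2^n\delta\le C,$$
where $C$ depends only on $N$. Fix $k$ so large that, for all phases, $\int X^2\le C+1$ and the errors in (5.3) are at most $1/24$. Then $\int Z^2$ is bounded by a constant depending only on $N$.

Where $\eta'\ne0$, at most one $a_j$ is nonzero, by Lemma 5.1(ii). Hence
$$|G|\le C_0:=2e^{3/2}\max|\eta'|+1.$$

It remains to choose the phases. Let $D$ be the set of points with $0<t<1$, $\mu(x_1,t)\ge n/36$ and $x_2,\dots,x_N\in(0,1)$. Then $|D|\ge1/(288n)$, and $\sum b_j^2\ge n/36$ on $D$.

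Take the phases independent and uniformly distributed on $[0,2\pi]$. At each point of $D$,
$$\mathbb EX^2=\tfrac12\sum b_j^2\ge n/72,\qquad\mathbb EX^4\le3(\mathbb EX^2)^2.$$
The Paley–Zygmund inequality gives
$$\mathbb P\big(X^2\ge\tfrac12\mathbb EX^2\big)\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{12}.$$
By Fubini's theorem, for some choice of the phases we have $|X|\ge\sqrt n/12$ on a set of measure at least $|D|/12$. On that set $|Z|\ge\sqrt n/24$. The function $\Lambda_n=\Lambda/C_0$ satisfies (5.2). $\square$

## 6. Lower bounds for the remainders

If the adjoint state $S^*g$ is supported in a short time interval, then $E(\varepsilon g)$ can be computed pointwise, up to a small error. For $\varepsilon\ge0$ put
$$f_\varepsilon(z)=\int_0^zP_\varepsilon(z')\,dz'.$$
Then $0\le f_\varepsilon(z)\le z^2/2$. For $\varepsilon>0$ we have $f_\varepsilon(z)=\varepsilon^{-2}f_1(\varepsilon z)$, and $f_\varepsilon(z)\to f_0(z)$ as $\varepsilon\downarrow0$.

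**Lemma 6.1.** *Suppose that $\zeta=\nu^{-1}S^*g$ vanishes for $t$ outside an interval $I$. Then for every $\varepsilon>0$*
$$\Big|\frac{E(\varepsilon g)}{\varepsilon^2}-\nu\int_Q\big(f_0(\zeta)-f_\varepsilon(\zeta)\big)\,dxdt\Big|\le\frac12T|I|\,\|\zeta\|_2^2.\qquad\Diamond$$

**Proof.** For $\varepsilon>0$ let $F_\varepsilon(v)=\nu\varepsilon^{-1}(u_h-\varphi_h,v)$ if $m_1\le u_h+\varepsilon v\le m_2$, and $F_\varepsilon(v)=+\infty$ otherwise. Let $F_0$ be zero on $\mathcal C_h$ and $+\infty$ elsewhere. For $\varepsilon\ge0$ put $M_\varepsilon=\min(\mathcal K_g+F_\varepsilon)$.

Substituting $u=u_h+\varepsilon v$ in $\mathcal J_{h+\varepsilon g}$, we get
$$\mathcal J^0(h+\varepsilon g)=\mathcal J^0(h)+\varepsilon(h-y_h,g)+\varepsilon^2M_\varepsilon.$$
Thus $\varepsilon^{-2}E(\varepsilon g)=M_\varepsilon-M_0$. For every $\varepsilon\ge0$,
$$\mathcal K_g(v)+F_\varepsilon(v)=\tfrac12\|g\|_2^2+\tfrac12\|Sv\|_2^2+\Big[\nu\int_Q\big(\tfrac12v^2-\zeta v\big)\,dxdt+F_\varepsilon(v)\Big].$$

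The bracket is minimized pointwise by $\hat v=P_\varepsilon(\zeta)$. As a function of $\zeta$, the pointwise minimum vanishes at zero and has the derivative $-\nu P_\varepsilon(\zeta)$. So the minimum of the bracket is $-\nu\int_Qf_\varepsilon(\zeta)$.

Since $|\hat v|\le|\zeta|$, Lemma 2.1(i) gives
$$0\le M_\varepsilon-\tfrac12\|g\|_2^2+\nu\int_Qf_\varepsilon(\zeta)\,dxdt\le\tfrac12\|S\hat v\|_2^2\le\tfrac12T|I|\,\|\zeta\|_2^2.$$
Subtracting the same relation for $\varepsilon=0$ completes the proof. $\square$

The integrand $f_0-f_\varepsilon$ is nonnegative where $m_1\le\varphi_h\le m_2$, and nonpositive where the constraints are strongly active. The next lemma will show that these two contributions cannot cancel at all scales.

**Lemma 6.2.** *Let $\xi_n$, $n\ge1$, be real random variables with*
$$\mathbb E\xi_n^2\le C_1,\qquad\mathbb P(|\xi_n|\ge c_0\sqrt n)\ge c_1/n.$$
*Let $\Phi$ be a continuous function of at most linear growth such that*
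$$0\le\Phi(z)\le z^2/2,\qquad\lim_{z\to0}\Phi(z)/z^2=\gamma,\qquad\Phi(z)\ge1/8\ \text{ for }|z|\ge B.$$
*Then there are pairs $(\sigma,n)$, with $\sigma>0$ arbitrarily small, for which*
$$\big|\gamma\,\mathbb E\xi_n^2-\sigma^{-2}\,\mathbb E\Phi(\sigma\xi_n)\big|\ge c_2,\tag{6.1}$$
*where $c_2>0$ depends only on $B,c_0,c_1,C_1$.* $\Diamond$

**Proof.** Put $a=c_0^2c_1/(8B^2)$.

*Case $\gamma\le a/(2C_1)$.* For $\sigma=B/(c_0\sqrt n)$ we have
$$\sigma^{-2}\,\mathbb E\Phi(\sigma\xi_n)\ge\frac{c_0^2n}{B^2}\cdot\frac18\cdot\frac{c_1}n=a,$$
whereas $\gamma\,\mathbb E\xi_n^2\le a/2$. So the left-hand side of (6.1) is at least $a/2$, and $\sigma\to0$ as $n\to\infty$.

*Case $\gamma>a/(2C_1)$.* Pass to a subsequence along which $\xi_n$ converges in law to some $\xi$. For $K>0$ and $c_0^2n\ge K$,
$$\mathbb E\xi_n^2\ge\mathbb E\min\{\xi_n^2,K\}+(c_0^2n-K)\frac{c_1}n.$$
Letting $n\to\infty$ and then $K\to\infty$, we get
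$$C_1\ge\liminf\mathbb E\xi_n^2\ge\mathbb E\xi^2+c_0^2c_1.$$

For fixed $\sigma$, the variables $\Phi(\sigma\xi_n)$ are uniformly integrable, since $\Phi$ grows at most linearly. Hence $\mathbb E\Phi(\sigma\xi_n)\to\mathbb E\Phi(\sigma\xi)$. By dominated convergence, $\sigma^{-2}\mathbb E\Phi(\sigma\xi)\to\gamma\,\mathbb E\xi^2$ as $\sigma\to0$. So for every small $\sigma$ there is an $n$ for which the left-hand side of (6.1) is at least $\gamma c_0^2c_1/2$.

In both cases we may take $c_2=\min\{a/2,\ ac_0^2c_1/(4C_1)\}$. $\square$

We can now prove the principal result.

**Theorem 6.3.** *Let* (A1), (A2) *hold, and let $N\ge2$ and $M\ge1$. There are constants $c,C>0$, depending only on $\Omega,T,\nu,m_1,m_2$ and $M$, such that for all $\tau\in(0,M]$, all $h$ with $\|h\|_\infty\le M$ and all $s\in[1,2]$,*
$$c\,\tau\le d_u\le C\tau,\qquad c\,\tau^2\le d_{y,s}\le C\tau^2,\qquad c\,\tau^2\le d_{\mathcal J}\le C\tau^2.$$
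*The lower bounds remain true if the upper limits are taken over $g\in C_c^\infty(Q)$ only.* $\Diamond$

**Proof.** The upper bounds follow from Proposition 3.1(ii). We prove the lower bounds.

*Choice of the slab.* Fix an open cube $\Omega'\subset\Omega$. By (2.3) and Lemma 2.1(i), $\|\varphi_h\|_2$ is bounded independently of $\tau$ and $h$. In view of (A2), there is a number $B$, independent of $\tau$ and $h$, such that the set
$$D=\{m_2-m_1\ge1/B,\ \ |\varphi_h-m_1|\le B/2,\ \ |\varphi_h-m_2|\le B/2\}$$
fills at least half of $\Omega'\times(0,T)$.

Let $c_0,c_1,C_1$ be the constants of Proposition 5.2, and let $c_2$ be that of Lemma 6.2. Fix $\ell>0$ such that $T/\ell$ is an integer and
$$C_1T\ell\le\nu c_2/2.\tag{6.2}$$
There is an open interval $I\subset(0,T)$ of length $\ell$ such that $D$ fills at least half of $Q'=\Omega'\times I$.

For $\theta\in(0,1]$, let $Q''$ consist of the points of $Q'$ whose distance from $\partial Q'$ in the maximum norm exceeds $14\theta M$. Fix $\theta$ so small that
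$$C_1|Q'\setminus Q''|\le c_2|Q'|/2.\tag{6.3}$$
The numbers $\ell$, $\theta$ and $|Q'|$ do not depend on $\tau$ or $h$.

Define
$$\Phi(z)=\frac1{2|Q'|}\int_{Q'}\big(f_1(z)+f_1(-z)\big)\,dxdt.$$
This function is continuous and satisfies $0\le\Phi(z)\le z^2/2$. It grows at most linearly, because $|P_1|\le m_2-m_1$. By dominated convergence, $\Phi(z)/z^2\to\gamma$ as $z\to0$, where $\gamma$ is determined by
$$\gamma z^2=\frac1{2|Q'|}\int_{Q'}\big(f_0(z)+f_0(-z)\big)\,dxdt.$$
On $D$, for $|z|\ge B$,
$$f_1(z)+f_1(-z)=\int_0^{|z|}\big(P(\varphi_h+z')-P(\varphi_h-z')\big)\,dz'\ge\frac B2\cdot\frac1B=\frac12.$$
Hence $\Phi(z)\ge1/8$ for $|z|\ge B$, and $\Phi$ satisfies the assumptions of Lemma 6.2.

*Construction of the perturbation.* Take $\Lambda_n$ from Proposition 5.2 for the chosen $\theta$, and extend it 14-periodically in all variables. Let $U$ be uniformly distributed in $\mathcal Q$, and let $\iota=\pm1$ be an independent symmetric sign. The variables $\xi_n=\iota Z_n(U)$ are symmetric, and by (5.2) they satisfy the assumptions of Lemma 6.2.

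Choose $(\sigma,n)$ satisfying (6.1), and put
$$\kappa=\theta\tau/\nu,\qquad\varepsilon=\sigma/\kappa.$$
For fixed $\tau$ and $h$, the number $\varepsilon$ can be taken arbitrarily small.

Consider the random function
$$\Lambda^\sharp(x,t)=\iota\,\theta^2\tau\,\Lambda_n(Y),\qquad Y=\Big(\frac x{\theta\sqrt\tau},\frac t{\theta\tau}\Big)+U.$$
A direct computation gives
$$\tau\Lambda^\sharp_{tt}-\Lambda^\sharp_t-\Delta\Lambda^\sharp=\iota\,G_n(Y),\qquad\Lambda^\sharp-\tau\Lambda^\sharp_t=\iota\,\theta\tau\,Z_n(Y).$$
The periodic copies of $\mathcal Q$ correspond to cells in the variables $(x,t)$ whose sides have length at most $14\theta M$. The function $\Lambda^\sharp$ vanishes near the boundary of each cell.

Let $\Lambda$ equal $\Lambda^\sharp$ on the cells contained in $Q'$, and zero elsewhere. Put
$$g=\tau\Lambda_{tt}-\Lambda_t-\Delta\Lambda,\qquad\zeta=\nu^{-1}S^*g,\qquad\zeta^\sharp=\iota\kappa Z_n(Y).$$
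By Lemma 2.1(iii), $\zeta=\zeta^\sharp$ on the retained cells and $\zeta=0$ elsewhere. In particular, $\zeta=\zeta^\sharp$ on $Q''$. By (5.2), every realization satisfies
$$g\in C_c^\infty(Q'),\qquad\|g\|_\infty\le1,\qquad\|\zeta\|_2^2\le C_1\kappa^2|Q'|.\tag{6.4}$$

*The optimal value.* At each point, $\zeta^\sharp$ has the law of $\kappa\xi_n$. By the symmetry of this law and Fubini's theorem,
$$\mathbb E\int_{Q'}\big(f_0(\zeta^\sharp)-f_\varepsilon(\zeta^\sharp)\big)\,dxdt=\kappa^2|Q'|\big(\gamma\,\mathbb E\xi_n^2-\sigma^{-2}\,\mathbb E\Phi(\sigma\xi_n)\big).$$
By (6.1), this number has modulus at least $c_2\kappa^2|Q'|$.

Since $|f_0(z)-f_\varepsilon(z)|\le z^2/2$, replacing $\zeta^\sharp$ by $\zeta$ changes it by at most $\frac12C_1\kappa^2|Q'\setminus Q''|$. By (6.3), this is at most $\frac14c_2\kappa^2|Q'|$. Hence some realization satisfies
$$\Big|\int_Q\big(f_0(\zeta)-f_\varepsilon(\zeta)\big)\,dxdt\Big|\ge\tfrac34c_2\kappa^2|Q'|.$$
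We fix this realization. By (6.2) and (6.4), the error in Lemma 6.1 is at most $\frac14\nu c_2\kappa^2|Q'|$. Therefore
$$|E(\varepsilon g)|\ge c_3\tau^2\varepsilon^2,\qquad c_3=\frac{c_2\theta^2|Q'|}{2\nu}.\tag{6.5}$$
Since $0<\|\varepsilon g\|_\infty\le\varepsilon$ and $\varepsilon$ is arbitrarily small, $d_{\mathcal J}\ge c_3\tau^2$.

*The state and the control.* By (2.7) and (6.5), there is $\varepsilon'\in(0,\varepsilon]$ with
$$|(SR(\varepsilon'g),g)|\ge2c_3\tau^2\varepsilon'.$$
As $\|g\|_\infty\le1$, this gives $d_{y,1}\ge2c_3\tau^2$. The bound for $d_{y,s}$ follows from Hölder's inequality.

The same inner product equals $\nu(R(\varepsilon'g),\zeta)$, and $\nu\|\zeta\|_2\le\theta\tau(C_1|Q'|)^{1/2}$ by (6.4). Thus
$$d_u\ge\frac{2c_3}{\theta(C_1|Q'|)^{1/2}}\,\tau.\qquad\square$$

**Corollary 6.4.** *Let* (A1), (A2) *hold, and let $N\ge2$ and $\tau>0$. At every $h\in L^\infty(Q)$, with increments measured in $L^\infty(Q)$:*

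(i) *the optimal control is not B-differentiable in $L^s(Q)$ for any $s\ge2$;*

(ii) *the optimal state is not B-differentiable in $L^s(Q)$ for any $s\ge1$;*

(iii) *there is no function $K$, positively homogeneous of degree two, such that*
$$\mathcal J^0(h+g)=\mathcal J^0(h)+(h-y_h,g)+K(g)+o(\|g\|_\infty^2);$$

(iv) *for every $s>2$, the quotient $\|u_{h+g}-u_h\|_s/\|g\|_\infty$ is unbounded as $\|g\|_\infty\to0$.* $\Diamond$

**Proof.** By Proposition 3.1(i), the B-derivatives in (i) and (ii) could only be $w_g$ and $Sw_g$, and $K(g)$ could only be $\mathcal K_g(w_g)$. Theorem 6.3 excludes all three. Part (iv) follows from $d_u>0$ and Proposition 3.1(iii). $\square$

**Remark 6.5.** Take $m_1=-1$, $m_2=1$ and $h=0$. Then $u_h=0$, no constraint is active, and $w_g$ is linear in $g$. For $N\ge2$ and $\tau>0$ the solution is therefore Gateaux differentiable, but not Fréchet differentiable, from $L^\infty$ to $L^2$. So strict complementarity, which yields Fréchet differentiability in [13, Corollary 5.2], does not help here.

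The restriction $s\ge2$ in Corollary 6.4(i) cannot be dropped in general. Take $m_1=1$, $m_2=2$ and $h(x,t)=t$. Then $u_h=1$, $\varphi_h=0$ and $w_g=0$. The function $R(g)$ is bounded by 1 and vanishes outside $\{\varphi_{h+g}>1\}$, a set of measure $O(\|g\|_\infty^2)$. Hence $\|R(g)\|_s=o(\|g\|_\infty)$ for $s<2$. $\Diamond$

**Remark 6.6.** Corollary 6.4 also holds for velocity tracking in the undamped wave equation. Here $Su=\Psi_t$, where $\Psi_{tt}-\Delta\Psi=u$ with homogeneous initial conditions and homogeneous Dirichlet or Neumann conditions.

Indeed, Lemma 2.1(i) follows from the energy identity, and parts (i) and (iii) of Proposition 3.1 use only the boundedness of $S$. Lemma 2.1(iii) becomes $S^*(\Lambda_{tt}-\Delta\Lambda)=-\Lambda_t$. In the proof of the lower bounds, use Proposition 5.2 with $\theta=0$ and put
$$\Lambda^\sharp=\iota\rho^2\Lambda_n\big((x,t)/\rho+U\big),\qquad\kappa=\rho/\nu.$$
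Here $\rho>0$ is so small that (6.3) holds for a boundary layer of width $14\rho$. The rest of the argument is unchanged, and shows that $d_u$, $d_{y,1}$ and $d_{\mathcal J}$ are positive. $\Diamond$
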